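\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\Pr\nolimits^{*}}

\begin{document}
\title{On the Maximum Load of Spatial Power of Two Choice Policies:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the spatial power of two (sPOT) policy, under which each user joins the less loaded of its two nearest servers. For $n$ users and $n$ servers placed independently and uniformly in a planar region, Panigrahy, Basu, Towsley, Swami and Leung obtained an $\Omega(\log n/\log\log n)$ lower bound on the maximum load, using second order Voronoi diagrams, majorization and the classical balls and bins bound. We give a short proof that needs none of these tools. It consists of the triangle inequality and one product of Poisson probabilities. It also yields more: for large $n$, the maximum load is $\Omega(\log n)$ with probability at least $1-e^{-n^{1/3}}$. We show that this order is tight when the region is a square. The same method recovers the $\Omega(\log n/\log\log n)$ bound for servers on a square grid with wrap-around. For both placements, it proves the conjecture of Panigrahy et al.\ that choosing among a bounded number of nearest servers gives no power of two benefit.
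\end{abstract}

\section{Introduction}\label{sec:intro}

When servers are spread over a physical area, a user prefers to be served close to where it is. The operator, on the other hand, wants to keep the \emph{maximum load} small, that is, the largest number of users sharing one server. An allocation policy has to weigh these two goals.

If distance is ignored, the problem is well understood. Sending each of $n$ users to one of $n$ servers at random gives a maximum load of order $\log n/\log\log n$. Letting each user take the less loaded of two random servers lowers this to order $\log\log n$ \cite{azar}. This drop is called the \emph{power of two (POT) benefit}.

Panigrahy, Basu, Towsley, Swami and Leung \cite{spot} asked whether the benefit survives when the two candidates are the two \emph{nearest} servers, a policy they named sPOT. Their main result \cite[Theorem 2]{spot} says that it does not. For uniformly placed users and servers, it asserts that the expected maximum load is $\Omega(\log n/\log\log n)$ with probability $1-n^{-\Omega(1)}$. Their proof regards the cells of the second order Voronoi diagram as bins and rests on three cited results: there are $O(n)$ cells; the expected maximum of a multinomial vector is Schur-convex in the cell probabilities; and the classical lower bound holds for equally likely bins. That argument bounds an expectation, and a further step would be needed to show that the load itself is large with high probability. This suggests a question. \emph{Can one see the overloaded server directly?}

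We show that one can. Suppose a disc contains two servers and $t$ users, and the concentric disc of three times the radius contains no other server. Then all $t$ users have the same two candidates. For a suitable $t$ of order $\log n$, this happens at a given place with probability at least $n^{-1/2}$ in the Poisson version of the model. There is room for order $n/\log n$ independent attempts, so one of them succeeds.

The ingredients have a history. Finding many users with the same pair of candidates, and charging half of them to one server, is the argument of Kenthapadi and Panigrahy \cite[Theorem 2.1]{kp} for regular graphs. It also underlies \cite{spot}, and a version for irregular graphs appears in \cite[Claim 2.3]{bansal}. A cluster surrounded by an empty annulus of radius ratio three is a device of Balister, Bollob\'as, Sarkar and Walters \cite{bbsw}, who used it to disconnect nearest neighbour graphs, following the ``traps'' of Xue and Kumar \cite{xk}. The passage to a Poisson model is standard \cite[Section 5.4]{mu}. It is also known that the largest nearest-server regions of random servers exceed the average by a logarithmic factor; see \cite{bcm}. What we add is the observation that one trap, containing both users and servers, replaces the whole analysis of sPOT. Our comparisons are with \cite{spot}. A later journal article \cite{journal} continues that study, and we have not consulted its full text.

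Our contributions, all for $n$ uniformly placed users, $n$ servers and large $n$, are the following.
\begin{enumerate}
\item Direct lower bounds for sPOT, each holding with probability at least $1-e^{-n^{1/3}}$.
\begin{itemize}
\item For servers on a square grid with wrap-around, the maximum load is $\Omega(\log n/\log\log n)$ (Theorem~\ref{th:grid}). This is \cite[Theorem 1]{spot}.
\item For uniformly placed servers, it is $\Omega(\log n)$ (Theorem~\ref{th:uniform}). This is our main result, and it contains \cite[Theorem 2]{spot}.
\end{itemize}
\item Two complements.
\begin{itemize}
\item For uniformly placed servers in a square, the order $\log n$ is tight (Proposition~\ref{prop:upper}).
\item If each user must join one of its $k$ nearest servers, both lower bounds persist up to a factor $O(k)$ (Theorem~\ref{th:k}). This proves \cite[Conjecture 1]{spot} for both placements.
\end{itemize}
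\end{enumerate}

Section~\ref{sec:prelim} fixes the model and proves the only lemma we need. Section~\ref{sec:spot} treats sPOT, Section~\ref{sec:k} treats larger candidate sets, and Section~\ref{sec:con} concludes. The proof of the main result uses only Lemma~\ref{lm:poisson}.

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Users and Servers}
Let $\D$ be a fixed planar region of finite area with non-empty interior, or a square with wrap-around. Rescaling does not change which servers are nearest to a user, so we scale $\D$ to have area $n$. There are $n$ users, placed independently and uniformly in $\D$. The set $S$ of $n$ servers is placed in one of two ways.
\begin{itemize}
\item \textbf{Grid placement:} $\D$ is a square with wrap-around, $n$ is a perfect square, and $S$ is the $\sqrt n\times\sqrt n$ grid with unit spacing.
\item \textbf{Uniform placement:} the servers are uniform in $\D$, independently of each other and of the users.
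\end{itemize}
Logarithms are natural and discs are closed. ``For large $n$'' means for all $n$ above a threshold that depends only on the shape of $\D$. We do not optimize constants.

\subsection{User Allocation Policies}
\begin{itemize}
\item \textbf{sPOT:} users are considered one at a time, and each joins whichever of its two nearest servers currently has fewer users.
\item \textbf{$k$-sPOT:} the same, except that the two servers are drawn at random from the user's $k$ nearest.
\end{itemize}
\begin{definition}
An allocation is \emph{$k$-local} if it sends every user to one of its $k$ nearest servers.
\end{definition}
Thus sPOT is $2$-local and $k$-sPOT is $k$-local. We use nothing else about these policies, so the arrival order and the tie-breaking rule are irrelevant.

\subsection{Performance Metric}
\begin{definition}
The \emph{maximum load} $L$ of an allocation is the largest number of users that it sends to a single server.
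\end{definition}

\subsection{The Poisson Model}
In the \emph{Poisson model} the users form a Poisson process of unit intensity on $\D$. Under uniform placement, the servers form a second, independent such process. We write $\Ps$ for probability in this model. We use the basic properties of such a process \cite{kingman}: a set of area $a$ contains exactly $j$ points with probability $e^{-a}a^j/j!$; disjoint sets are independent; and given that $\D$ contains $n$ points, they are distributed as $n$ independent uniform points.

\begin{lemma}\label{lm:poisson}
Under either placement, every event $F$ determined by the sets of user and server locations satisfies $\Pr[F]\le 9n\,\Ps[F]$.
\end{lemma}
\begin{proof}
The original model is the Poisson model conditioned on the event $N$ that there are exactly $n$ users and $n$ servers. Since $n!\le e\sqrt n\,(n/e)^n$, each process has exactly $n$ points with probability $e^{-n}n^n/n!\ge 1/(3\sqrt n)$. Hence $\Ps[N]\ge 1/(9n)$, and $\Pr[F]=\Ps[F\mid N]\le 9n\,\Ps[F]$.
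\end{proof}

\section{Spatial Power of Two Policy}\label{sec:spot}

For each placement we find many users who share the same two nearest servers. The two proofs are independent of each other.

\subsection{sPOT with Grid Placement}

\begin{theorem}\label{th:grid}
Consider grid placement, and let $u=\lfloor \log n/(2\log\log n)\rfloor$. For large $n$, with probability at least $1-e^{-n^{1/3}}$, sPOT has maximum load $L\ge u/2$.
\end{theorem}
\begin{proof}
Draw a disc of radius $1/4$ around the midpoint of each of the $n$ horizontal grid edges. These discs are disjoint. The two endpoints of an edge are at distance $1/2$ from its midpoint, and all other servers are at distance more than $1$. A user in the disc is therefore within $3/4$ of both endpoints and farther than $3/4$ from every other server. So if some disc contains $u$ users, then $L\ge u/2$.

Each disc has area $a=\pi/16\in(1/6,1)$, and $6u\le\log n$ for large $n$. In the Poisson model the discs are independent, and each contains exactly $u$ users with probability
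\[
e^{-a}\frac{a^u}{u!}\ \ge\ \frac{1}{e\,(6u)^u}\ \ge\ \frac{1}{e\,(\log n)^u}\ \ge\ \frac{1}{e\sqrt n}.
\]
By Lemma~\ref{lm:poisson}, the probability that no disc does so is at most $9n\,e^{-\sqrt n/e}\le e^{-n^{1/3}}$ for large $n$.
\end{proof}

\subsection{sPOT with Uniform Placement}

We now prove the main result.

\begin{theorem}\label{th:uniform}
Consider uniform placement, and let $t=\lfloor(\log n)/20\rfloor$. For large $n$, with probability at least $1-e^{-n^{1/3}}$, sPOT has maximum load $L\ge t/2$.
\end{theorem}
\begin{proof}
Define $\rho$ by $\pi\rho^2=t$. The \emph{core} of a disc of radius $3\rho$ is the concentric disc of radius $\rho$. The core has area $t$, and the rest of the disc has area $8t$. Call the disc a \emph{trap} if its core contains exactly two servers and exactly $t$ users, and the rest of the disc contains no server.

A user in the core of a trap is within $2\rho$ of the two servers in the core, and farther than $2\rho$ from every other server. Hence all $t$ users in the core join one of these two servers, and $L\ge t/2$.

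It remains to find a trap. The region $\D$ contains a square of side $\Omega(\sqrt n)$, so we can fix $J=\Omega(n/\log n)$ disjoint discs of radius $3\rho$ in $\D$. In the Poisson model these discs are traps independently, each with probability
\begin{equation}\label{eq:trap}
\underbrace{e^{-t}\,\frac{t^2}{2!}}_{\text{two servers in the core}}\cdot
\underbrace{e^{-t}\,\frac{t^t}{t!}}_{t\text{ users in the core}}\cdot
\underbrace{e^{-8t}}_{\text{no other server}}
\ \ge\ e^{-10t}\ \ge\ \frac1{\sqrt n},
\end{equation}
where we used $t\ge2$ and $t^t\ge t!$. By Lemma~\ref{lm:poisson}, for large $n$,
\[
\Pr[\text{none of the $J$ discs is a trap}]\ \le\ 9n\,e^{-J/\sqrt n}\ \le\ e^{-n^{1/3}}. \qedhere
\]
\end{proof}

\begin{remark}
The statement of \cite[Theorem 2]{spot} involves both an expectation and a probability, and Theorem~\ref{th:uniform} covers each way of reading it. It bounds $L$ itself with high probability, and so it gives $\E[L]=\Omega(\log n)$. Moreover, by Markov's inequality, $\Pr[L<t/2\mid S]\le 1/2$ except on a set of server placements of probability at most $2e^{-n^{1/3}}$. Outside that set, $\E[L\mid S]\ge t/4$.
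\end{remark}

\begin{remark}
The Voronoi argument of \cite{spot} uses the server locations only through the number of cells, so its bound on the expectation extends to non-random placements. Our proof relies on the randomness of the servers, and this is the source of the extra factor $\log\log n$.
\end{remark}

\subsection{Tightness under Uniform Placement}

The next result is not needed for the lower bounds. It uses the Chernoff bounds \cite[Chapter 4]{mu}: a binomial variable $X$ with mean $a$ satisfies $\Pr[X\le a/4]\le e^{-9a/32}$ and $\Pr[X\ge 2a]\le e^{-a/3}$.

\begin{proposition}\label{prop:upper}
Consider uniform placement in a square, with or without wrap-around. For large $n$, with probability at least $1-1/n$, sPOT has maximum load $L\le 550\log n$.
\end{proposition}
\begin{proof}
Cut $\D$ into $\lfloor\sqrt{n/(10\log n)}\rfloor^2$ equal square cells. For large $n$, their common area $a$ lies between $10\log n$ and $11\log n$. The number of servers in a cell and the number of users in a cell are both binomial with mean $a$. There are at most $n$ cells, so with probability at least $1-n(n^{-2.8}+n^{-3})\ge1-1/n$, every cell contains at least two servers and at most $2a$ users.

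In that case every user is served within distance $\sqrt{2a}$, the diagonal of a cell. All users of a given server then lie in the $5\times5$ block of cells centered at the cell of that server. Hence $L\le 50a\le550\log n$.
\end{proof}

Since $L\le n$ always, it follows that $\E[L]=\Theta(\log n)$ for uniform placement in a square. Asymptotically, sPOT is therefore worse in this setting than sending each user to a single random server. The simulations in \cite[Section 3.3]{spot} show the same ordering.

\section{Larger Candidate Sets}\label{sec:k}

Conjecture 1 of \cite{spot} predicts that $k$-sPOT has no POT benefit when $k$ stays bounded as $n$ grows. The proofs above confirm this with little change.

\begin{theorem}\label{th:k}
Let $t$ and $u$ be as in Theorems~\ref{th:uniform} and~\ref{th:grid}. For large $n$ and each $1\le k\le n$, with probability at least $1-e^{-n^{1/3}}$, every $k$-local allocation satisfies
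\begin{enumerate}
\item[(a)] $L\ge t/k$ under uniform placement;
\item[(b)] $L\ge u/(100k)$ under grid placement.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $k>t$, then $L\ge1>t/k$. If $k\le t$, repeat the proof of Theorem~\ref{th:uniform} with $k$ servers in the core instead of two. The $t$ users in the core of a trap then have the same $k$ nearest servers, so $L\ge t/k$. In \eqref{eq:trap} the factor $t^2/2!$ becomes $t^k/k!$, which is still at least $1$. The rest of the proof is unchanged.

(b) The proof of Theorem~\ref{th:grid} shows that, with the stated probability, $u$ users lie within $3/4$ of a single server $s$. Let $j=\lceil\sqrt k\,\rceil$, so that $j\le\sqrt n$ and $j\le2\sqrt k$. A $j\times j$ block of the grid with corner $s$ contains at least $k$ servers, all within $\sqrt2(j-1)$ of $s$. Each of the $u$ users is therefore served within $\sqrt2(j-1)+3/4$ of its own location, and hence within $\sqrt2(j-1)+3/2\le2j$ of $s$. At most $(4j+1)^2\le25j^2\le100k$ servers are this close to $s$.
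\end{proof}

\begin{remark}
By part (a), under uniform placement a $k$-local policy can achieve maximum load $O(\log\log n)$ with high probability only if $k=\Omega(\log n/\log\log n)$. This holds even for a centralized policy that knows all locations in advance.
\end{remark}

\section{Conclusion}\label{sec:con}

The failure of sPOT to deliver the POT benefit can be seen in a single disc, in which many users are left with the same two servers. For uniform placement, finding such a disc takes one Poisson calculation. It gives a maximum load of $\Omega(\log n)$ with high probability, which is the correct order in a square. The same disc rules out the benefit for every bounded candidate set. Our bounds do not decide whether $k$-sPOT with $k$ of order $\log n$, which performs well in the experiments of \cite{spot}, attains maximum load $O(\log\log n)$.

\end{document}
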